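# Value Function Approximation in High-Dimensional Noisy Environments Using Outcome-Smoothed Regularized Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Parr showed that $L_1$-Regularized Approximate Linear Programming (RALP) can be run on noisy one-step samples if each constraint is averaged with its neighbors. Neighborhoods, however, bring back the dependence on dimension that $L_1$ regularization is meant to remove. We ask whether the features can choose the smoothing function instead. We first show that smoothing functions that look only at where samples start can need exponentially many samples. We then introduce Outcome-Smoothed RALP (OS-RALP), which learns nonnegative weights from where the samples end. We prove that this single smoother estimates the backup of every representable value function at the rate of $L_1$-constrained regression. If transition densities are bounded and $p$ features represent the optimal value function and Q-function, the error from $n$ samples is of order $\min\{(p\ln n/n)^{1/2},(\ln p/n)^{1/4}\}$, which is optimal up to logarithms. The running time is polynomial in all parameters, and neither smoothness nor Bellman completeness is assumed.

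## 1 Introduction

A large Markov Decision Process (MDP) is usually solved by fitting a value function with features. The designer rarely knows which features matter, and often has only a log of noisy transitions to work from. A useful method should therefore accept a very large dictionary and a single sampled outcome per state-action pair.

RALP, due to Petrik et al. [15], handles the dictionary, but its hard constraints follow the luckiest sampled outcome instead of the expected one. Taylor and Parr [18] repaired this with Locally Smoothed RALP (LS-RALP), which averages the backups of nearby samples. The two parts of LS-RALP treat relevance differently. The regularizer may discover that two state variables out of a thousand matter, while the smoother still requires neighbors to be close in all thousand.

In this paper, we ask whether smoothing has to be local. Is there a smoothing function, meaning nonnegative weights on sampled next states that sum to one, that is as accurate as sparse regression for every value function the linear program might choose? We show that the answer depends on what the smoother may look at. Weights computed from the starting states alone can need $e^{\Omega(p)}$ samples for $p$ features. Weights learned from the outcomes need $O(\ln p)$ samples for the same accuracy, and can be found in polynomial time.

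The resulting algorithm, OS-RALP, also advances the theory of batch reinforcement learning. Under bounded transition densities, the established guarantee without Bellman completeness is that of Xie and Jiang [22], whose algorithm enumerates the function class. We assume that the optimal value function is representable, in addition to the optimal Q-function. In return we obtain the minimax rate in $n$ and $p$, up to logarithms. To our knowledge, this is the first algorithm under these assumptions whose running time is jointly polynomial in the number of features, the horizon, the density bound and the inverse accuracy.

Section 2 fixes notation. Section 3 reviews LS-RALP and shows why neither local smoothing nor ordinary regression suffices. Section 4 presents OS-RALP, and Section 5 proves its guarantees. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Framework and Notation

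An MDP is a tuple $(\mathcal S,\mathcal A,P,R,\gamma)$ with a measurable state space, a finite action set, a transition kernel, rewards in $[0,1]$ with mean $R(s,a)$, and a discount factor $\gamma\in(0,1)$. For a bounded function $V$, define its *backup* and the Bellman operator by

$$Q_V(s,a)=R(s,a)+\gamma\int V(s')P(ds'|s,a),\qquad \bar TV(s)=\max_aQ_V(s,a).$$

The optimal functions satisfy $V^*=\bar TV^*$ and $Q^*=Q_{V^*}$. We abbreviate $x=(s,a)$. For a probability measure $\lambda$, we write $\lambda(f)$ for the integral of $f$ and $\|f\|_{q,\lambda}$ for its $L_q$ norm. The letter $c$ denotes absolute constants, which may change from line to line.

The data are independent one-step samples $(s,a,r,s')$ with $(s,a)\sim\mu$. We call $(s,a)$ the *origin* of a sample and $(r,s')$ its *outcome*. Let $\nu$ be the distribution of $s'$.

We are given state features $\Phi(s)\in[-1,1]^p$, state-action features $G(s,a)\in[-1,1]^p$, and a regularization parameter $\psi>0$. We take $p\ge2$. As in RALP, the constant feature is not penalized:

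$$\mathcal V=\{w_0+\Phi^Tw:\|w\|_1\le\psi\},\qquad \mathcal Q=\{v_0+G^Tv:\|v\|_1\le\psi\}.$$

The approximation errors are

$$\epsilon_V=\min_{V\in\mathcal V}\|V-V^*\|_\infty,\qquad \epsilon_Q=\min_{Q\in\mathcal Q}\|Q-Q^*\|_{2,\mu}.$$

These concern only the two optimal functions. We do not assume Bellman completeness, which would require $Q_V\in\mathcal Q$ for every $V\in\mathcal V$.

**Assumption 2.1** *For a known $\kappa\ge1$ and some $\kappa_A\ge1$, for all $s$, $a$ and measurable $E\subseteq\mathcal S$,*

$$P(E|s,a)\le\kappa\,\nu(E),\qquad \nu(E)\le\kappa_A\,\mu(E\times\{a\}).$$

*We write $C=\kappa\kappa_A$.*

The first inequality says that the environment is noisy: no state-action pair makes a set of next states much more likely than it is in the data. The second says that the data try every action. All of our proofs also hold if $\nu$ is the distribution of the origin state and the draws from $\nu$ in Section 4 are origin states. In that form, Assumption 2.1 is the *pushforward concentrability* condition on transitions and actions used in [22].

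## 3 Locally Smoothed $L_1$-Regularized Approximate Linear Programming

Subsection 3.1 recalls the method and the known alternatives. Subsection 3.2 describes the two obstacles that our method must avoid.

### 3.1 LS-RALP Background

RALP minimizes the average of $V\in\mathcal V$ subject to $\bar TV\le V$. With exact constraints, its $L_1$ error is at most $2\epsilon_V/(1-\gamma)$ [4, 15]. Given $n$ samples, LS-RALP instead imposes

$$\sum_l k_{il}\big(r_l+\gamma V(s_l')\big)\le V(s_i),\qquad i=1,\dots,n,\tag{1}$$

where $k_{il}\ge0$ and $\sum_lk_{il}=1$. (Only the backup is smoothed, as in the convergence proof of [18].) For continuously differentiable rewards, transitions and features, and uniform sampling, Taylor and Parr show that a shrinking bandwidth recovers the exact constraints in the limit.

Other batch methods make other assumptions. The standard analysis of fitted value iteration needs approximate Bellman completeness [12]. Recent linear programming methods need a second function class that contains density ratios [14, 23]. The efficient algorithm of Zheng [24] needs complete trajectories and linear Q-functions for all policies. Linearity of $V^*$ and $Q^*$ does not by itself make a problem tractable, since online learning is then computationally hard in deterministic MDPs unless NP = RP [10].

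The closest result is the Batch Value-Function Tournament (BVFT) of Xie and Jiang [22]. It needs only pushforward concentrability and a finite class $\mathcal F$ containing $Q^*$. Its policy loss decays as $(\ln|\mathcal F|/n)^{1/4}$, up to logarithms, and it compares all pairs of members of $\mathcal F$. On a net of a $p$-dimensional linear class, this gives the rate $(p/n)^{1/4}$ in time exponential in $p$.

### 3.2 LS-RALP Weaknesses

Call a smoothing function *blind* if its weights depend only on the origins of the samples. Kernel and nearest-neighbor smoothers with a preset bandwidth are blind, whatever metric they use.

**Proposition 3.1** *For every $d$ and $\gamma$, there are $d$ one-action MDPs with the same rewards, $\mu$, $\psi\le3/4$ and $p=d+1$ features, for which $\epsilon_V=\epsilon_Q=0$ and $C=3/2$, with the following property. For any blind smoother and any $n\le\frac12e^{d/32}$, on one of these MDPs:*

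*(a) $V^*$ violates the constraints (1) by at least $\gamma/128$ on average, in expectation;*

*(b) any data-dependent $V\in\mathcal V$ satisfying (1) has $\mathbb E\|V-V^*\|_{1,\nu}\ge\gamma/1280$.*

*This remains true if the smoothed reward in (1) is replaced by the exact reward.*

*Proof.* States are vectors $(s[0],\dots,s[d])\in\{\pm1\}^{d+1}$, the features are the coordinates, and $\mu$ is uniform. The reward is $(1+s[0])/2$. In MDP $j\in\{1,\dots,d\}$, the next state has independent coordinates. All are uniform except $s'[0]$, which has mean $s[j]/2$. Then $\nu=\mu$, $\kappa=3/2$, $\kappa_A=1$, and

$$V^*(s)=\frac1{2(1-\gamma)}+\frac{s[0]}2+\frac{\gamma s[j]}4 .$$

Take $\psi=1/2+\gamma/4$.

Let $E_i$ be the event that $s_i[0]=s_i[j]=-1$ and $s_i'[0]=1$. Rewards are nonnegative, so on $E_i$ the left side of constraint $i$, evaluated at $V^*$, exceeds the right side by at least

$$X_i=\gamma\Big(\frac14+\sum_lk_{il}\Big(\frac{s_l'[0]}2+\frac{\gamma s_l'[j]}4\Big)\Big).$$

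Given origins with $s_i[0]=s_i[j]=-1$, the event $E_i$ has probability $1/4$. Given also $E_i$, the mean of $X_i$ is at least $\frac\gamma4(1+\sum_{l\ne i}k_{il}s_l[j])$. The joint distribution of the origins and weights does not depend on $j$. Averaging over $j$ therefore bounds the expected violation below by

$$\frac\gamma{16}\Big(\frac14-\frac12\,\mathbb E\max_{l\ne i}\Big|\frac1d\sum_{j=1}^d\mathbf 1\{s_i[j]=-1\}\,s_l[j]\Big|\Big).$$

By Hoeffding's maximal inequality, the expectation is at most $\sqrt{2\ln(2n)/d}\le1/4$. Averaging over $i$ and selecting the worst $j$ proves (a).

If $V$ satisfies (1), then $V^*$ violates each constraint by at most $2\|V-V^*\|_\infty$. Each coefficient of $V-V^*$ is at most $\|V-V^*\|_{1,\nu}$ in absolute value. Since $V^*$ exhausts the budget $\psi$, the total weight of $V$ outside coordinates $0$ and $j$ is at most the sum of its errors on those two. Hence $\|V-V^*\|_\infty\le5\|V-V^*\|_{1,\nu}$, and (b) follows. ∎

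The obvious remedy is to estimate backups by regression on the features. This allows negative weights, and it can fail even with infinite data, as a variant of an example of Tsitsiklis and Van Roy [19] shows.

Let $\mu$ be uniform on $\{-2,-1,1,2\}$, with one action, zero rewards, $s'=2\,\mathrm{sign}(s)$, $\Phi(s)=s/2$ and $\gamma=5/6$. Then $V^*=0$ and $C=4$. The least-squares prediction of $\Phi(s')$ is $\frac65\Phi(s)$, so the estimated constraints reduce to $w_0\ge0$. Every $V=w\Phi$ with $|w|\le\psi$ then minimizes $\nu(V)$. The cause is the prediction $6/5$ at $s=2$, which no distribution over next states could produce.

## 4 Outcome-Smoothed $L_1$-Regularized Approximate Linear Programming

OS-RALP seeks the accuracy of regression among predictions that are averages of sampled next states. Split $3n$ samples, $n\ge2$, into three equal groups. The next states $y_1,\dots,y_n$ of the first group are the states we average. The second group trains the weights. The next states $\tilde y_1,\dots,\tilde y_n$ of the third group carry the constraints.

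The allowed weights and the corresponding predictions are

$$\mathcal K=\Big\{k\in\mathbb R^n:0\le k_i\le\frac\kappa n,\ \sum_ik_i=1\Big\},\qquad
\mathcal H=\Big\{\Big(\hat r,\sum_ik_i\Phi(y_i)\Big):\hat r\in[0,1],\ k\in\mathcal K\Big\}.$$

Every constraint thus averages at least $n/\kappa$ next states, which may come from any action. The reward is predicted separately from the transition, as the conclusion of [18] suggests.

For a sample, let $Y=(r,\Phi(s'))$ and $g(x)=(1,G(x))$. Put $N=2p+2$, and for $h\in\mathcal H$ define two vectors in $\mathbb R^N$:

$$\alpha(h,x)=(h,-g(x)),\qquad \beta(h,x,Y)=(h-2Y,\,g(x)).$$

For $z=(u,v)$ with $u,v\in\mathbb R^{p+1}$,

$$(z^T\alpha)(z^T\beta)=(u^Th-u^TY)^2-(v^Tg(x)-u^TY)^2.\tag{2}$$

This measures how much worse $h$ is than the linear predictor $v^Tg$ at predicting $u^TY$. It is not concave in $z$, but it is linear in $zz^T$. We therefore work with symmetric matrices in

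$$\mathcal W=\Big\{W\succeq0:\sum_{i,j}|W_{ij}|\le1\Big\},$$

a set that contains $zz^T$ whenever $\|z\|_1\le1$.

Let $(x_t,Y_t)$, $t=1,\dots,n$, be the training samples. In round $t$, compute

$$W_t=\arg\max_{W\in\mathcal W}\ \eta\sum_{l<t}\alpha_l^TW\beta_l-\Omega(W),\tag{3}$$

and define a predictor at every $x$ by

$$h_t(x)\in\arg\min_{h\in\mathcal H}\ \alpha(h,x)^TW_t\,\alpha(h,x),\tag{4}$$

breaking ties by a fixed measurable rule. Then set $\alpha_t=\alpha(h_t(x_t),x_t)$ and $\beta_t=\beta(h_t(x_t),x_t,Y_t)$. Step (3) emphasizes the targets on which regression has been beating the smoother. Step (4) finds the average that best imitates regression on those targets.

The regularizer depends on the size of the dictionary.

- If $p\ln n\le\sqrt{n\ln p}$, use $\Omega(W)=-\ln\det W$ and $\eta=1/18$.
- Otherwise, use $\Omega(W)=\frac12\|W\|_q^2$ and $\eta=1/(12\sqrt{n\ln N})$. The norm is entrywise, and $q$ is the exponent conjugate to $2\ln N$.

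Let $\hat r(x)\in[0,1]$ and $k(x)\in\mathcal K$ be the averages, over the $n$ rounds, of the rewards and weights chosen in (4). The smoothed backup is

$$\hat Q_V(x)=\hat r(x)+\gamma\sum_ik_i(x)V(y_i),\qquad \hat TV(s)=\max_a\hat Q_V(s,a).$$

OS-RALP returns a solution $\hat V$ of the linear program

$$\begin{aligned}\min_{V\in\mathcal V,\ \xi\ge0}\quad&\frac1n\sum_j\Big(V(\tilde y_j)+\frac{2\kappa}{1-\gamma}\,\xi_j\Big)\\ \text{s.t.}\quad&\hat Q_V(\tilde y_j,a)\le V(\tilde y_j)+\xi_j\quad\forall j,a.\end{aligned}\tag{5}$$

We include the slack variables of Desai et al. [5] because the smoother will be accurate in mean square, not at every state.

The smoother also yields a policy without a model. Move the weights onto the constraint states by choosing $\tilde k(x)\in\mathcal K$ to minimize

$$\Big\|\sum_j\tilde k_j(x)\Phi(\tilde y_j)-\sum_ik_i(x)\Phi(y_i)\Big\|_\infty .$$

Let $\tilde Q_V(x)=\hat r(x)+\gamma\sum_j\tilde k_j(x)V(\tilde y_j)$. The weights are probabilities, so this defines a finite MDP on the $\tilde y_j$. Let $\tilde V$ be its optimal value function, and let $\tilde\pi(s)$ maximize $\tilde Q_{\tilde V}(s,a)$.

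Each step is a convex program of size polynomial in $n$, $p$ and $|\mathcal A|$, and there are polynomially many of them. Section 5 explains why approximate solutions suffice.

Several ingredients come from earlier work. The stability of nonnegative averaging underlies the methods of Gordon [8] and Ormoneit and Sen [13]. Fitting a model only to the backups of a class of value functions is the value equivalence principle [9]. Choosing a prediction to neutralize a weighted set of tests goes back to Blackwell [1] and to defensive forecasting [21]. Seeking one predictor for many losses is the goal of omniprediction [7, 25]. The set $\mathcal W$ is the sparse PCA relaxation of d'Aspremont et al. [3], and (3) is the regularized leader algorithm [17], used with a log-determinant in [2]. What we add is that projection onto $\mathcal H$ matches regression for all backups at once, and that this suffices for planning.

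## 5 Convergence Proof

We first bound the error of the smoothed constraints, and then the errors of the value function and the policy. Assumption 2.1 holds throughout. Define

$$\delta_n^2=\min\Big\{\frac{p\ln n}n,\ \sqrt{\frac{\ln p}n}\Big\}+\frac{\kappa\ln p}n .$$

**Theorem 5.1** *For every $V\in\mathcal V$,*

$$\mathbb E\|\hat Q_V-Q_V\|_{2,\mu}^2\le\min_{Q\in\mathcal Q}\|Q-Q_V\|_{2,\mu}^2+c(1+\psi)^2\delta_n^2 .$$

The weights are computed without knowing $V$, $\psi$ or $\gamma$. The proof has three steps.

*Step 1: the true expectation is almost an allowed average.* Let $m(x)=\mathbb E[Y|x]$ and $\Delta(x)=\min_{h\in\mathcal H}\|h-m(x)\|_\infty$. We claim that for each $x$,

$$\mathbb E\,\Delta(x)^2\le c\kappa\ln p/n.\tag{6}$$

Let $f\le\kappa$ be the density of $P(\cdot|x)$ with respect to $\nu$, and put $k_i^0=f(y_i)/n$. By adding or removing mass, we obtain $k\in\mathcal K$ with $\|k-k^0\|_1=|\sum_ik_i^0-1|$. Take $\hat r=R(x)$ and $X_i=f(y_i)(1,\Phi(y_i))$. Then

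$$\Delta(x)\le2\Big\|\frac1n\sum_i(X_i-\mathbb EX_i)\Big\|_\infty .$$

Nemirovski's inequality [26] states that independent centered vectors $Z_i\in\mathbb R^d$ satisfy $\mathbb E\|\sum_iZ_i\|_\infty^2\le8\ln(2d)\sum_i\mathbb E\|Z_i\|_\infty^2$. Since $\mathbb E\|X_i\|_\infty^2=\nu(f^2)\le\kappa$, this proves (6).

*Step 2: the matrices $W_t$ compete with every $z$.* We claim that for every realization of the data and every $\|z\|_1\le1$,

$$\sum_t(z^T\alpha_t)(z^T\beta_t)\le\sum_t\Big(\alpha_t^TW_t\beta_t+\frac12\alpha_t^TW_t\alpha_t\Big)+\Lambda_n.\tag{7}$$

Here $\Lambda_n=18N\ln n+6$ for the first regularizer, and $\Lambda_n=12\sqrt{n\ln N}$ for the second.

Let $M_t=(\alpha_t\beta_t^T+\beta_t\alpha_t^T)/2$. We have $\|\alpha_t\|_\infty\le1$ and $\|\beta_t\|_\infty\le3$, so the entries of $M_t$ are at most 3 in absolute value. Let $F_t$ be the objective in (3), and let $\mathrm{Br}$ be the Bregman divergence of $\Omega$. First-order optimality gives $F_t(W)\le F_t(W_t)-\mathrm{Br}(W,W_t)$ on $\mathcal W$. Hence

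$$\max F_{t+1}\le\max F_t+\eta\langle M_t,W_t\rangle+S_t,\qquad S_t=\sup_W\big(\eta\langle M_t,W-W_t\rangle-\mathrm{Br}(W,W_t)\big).$$

Summing over $t$ gives, for every $W\in\mathcal W$,

$$\sum_t\langle M_t,W-W_t\rangle\le\frac1\eta\Big(\Omega(W)-\min_{\mathcal W}\Omega+\sum_tS_t\Big).\tag{8}$$

For the log-determinant, put $B=\eta W_t^{1/2}M_tW_t^{1/2}$. Its Frobenius norm satisfies

$$\|B\|_F^2\le\eta^2(\alpha_t^TW_t\alpha_t)(\beta_t^TW_t\beta_t)\le9\eta^2\alpha_t^TW_t\alpha_t\le\frac1{36}.$$

Substitute $X=W_t^{-1/2}WW_t^{-1/2}$, so that $\mathrm{Br}(W,W_t)=\operatorname{tr}X-\ln\det X-N$. The supremum over all $X\succ0$ is attained at $(I-B)^{-1}$. Since $-b-\ln(1-b)\le b^2$ for $|b|\le1/2$,

$$S_t\le-\operatorname{tr}B-\ln\det(I-B)\le\|B\|_F^2\le\frac\eta2\,\alpha_t^TW_t\alpha_t.$$

Matrices in $\mathcal W$ have trace at most one, so $\min\Omega\ge N\ln N$. Apply (8) to $W=(1-1/n)zz^T+I/(nN)$. This matrix has $\Omega(W)\le N\ln(nN)$ and $|\langle M_t,W-zz^T\rangle|\le6/n$, which proves (7).

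For the second regularizer, $0\le\Omega\le1/2$ on $\mathcal W$. We use the standard inequality $\mathrm{Br}(W,W')\ge\frac{q-1}2\|W-W'\|_q^2$ for $1<q\le2$ [17]. The dual norm of $M_t$ is at most $3N^{1/\ln N}=3e$, and $1/(q-1)\le2\ln N$. Thus $S_t\le9e^2\eta^2\ln N$. The right side of (8) is at most $1/(2\eta)+9e^2\eta\,n\ln N\le12\sqrt{n\ln N}$. Taking $W=zz^T$ proves (7).

*Step 3: projection controls the right side of (7).* Condition on the first group, the earlier rounds and $x_t$. Abbreviate $h=h_t(x_t)$, $m=m(x_t)$, $\Delta=\Delta(x_t)$ and $\omega^2=\alpha_t^TW_t\alpha_t$. The conditional mean of $\beta_t$ is $-\alpha_t+2(h-m,0)$.

Choose $h'\in\mathcal H$ with $\|h'-m\|_\infty=\Delta$. Optimality in (4) gives

$$\alpha_t^TW_t(h-h',0)\le0.\tag{9}$$

The Cauchy–Schwarz inequality for $W_t$ gives $\alpha_t^TW_t(h'-m,0)\le\omega\Delta$. The $t$-th summand on the right of (7) therefore has conditional mean at most

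$$-\tfrac12\omega^2+2\omega\Delta\le2\Delta^2.\tag{10}$$

Now fix $V=w_0+\Phi^Tw$. Changing $w_0$ shifts $\hat Q_V$ and $Q_V$ by the same constant, so we may take $w_0=0$. With $u=(1,\gamma w)$, we have $Q_V=u^Tm$ and $\hat Q_V=\frac1n\sum_tu^Th_t$.

Let $Q=v^Tg$ be the best approximation of $Q_V$ in $\mathcal Q$. Its intercept is the mean difference between $Q_V$ and the nonconstant part of $Q$, and so is at most $1+2\psi$ in absolute value. Thus $z=(u,v)$ has $\|z\|_1\le2+4\psi$. Since $x_t$ is independent of the predictor $h_t$, equation (2) gives

$$\mathbb E\big[(z^T\alpha_t)(z^T\beta_t)\big]=\mathbb E\|u^Th_t-Q_V\|_{2,\mu}^2-\|Q-Q_V\|_{2,\mu}^2 .$$

Apply (7) to $z/\|z\|_1$, take expectations, and use (10) and (6):

$$\frac1n\sum_t\mathbb E\|u^Th_t-Q_V\|_{2,\mu}^2\le\|Q-Q_V\|_{2,\mu}^2+(2+4\psi)^2\Big(\frac{\Lambda_n}n+\frac{c\kappa\ln p}n\Big).$$

Convexity of the squared norm completes the proof. ∎

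The proof tolerates numerical error. Replacing each $W_t$ by a point of $\mathcal W$ within $1/n$ in the entrywise $L_1$ norm adds at most 4 to $\Lambda_n$. Satisfying (9) only to within $1/n$ adds $2/n$ to (10). Both regularizers are strongly convex on $\mathcal W$, so solving (3) and (4) to inverse-polynomial accuracy meets these tolerances.

Theorem 5.1 says little about a value function whose backup is far from $\mathcal Q$, and the linear program is free to consider such functions. The next proof uses accuracy at just one function. For all the others, it uses only the fact that the weights lie in $\mathcal K$.

**Theorem 5.2** *Let $\mathcal E=\sqrt C\,\big(\epsilon_V+\epsilon_Q+(1+\psi)\delta_n\big)$. The program (5) has a solution, and*

$$\mathbb E\|\hat V-V^*\|_{1,\nu}\le\frac{c\,\mathcal E}{1-\gamma}.$$

*Proof.* Let $\nu_1$ and $\nu_3$ be the empirical distributions of the $y_i$ and the $\tilde y_j$. Define

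$$\Gamma_1(f)=\max_{k\in\mathcal K}\sum_ik_if(y_i)=\min_{\tau\in\mathbb R}\big\{\tau+\kappa\,\nu_1((f-\tau)_+)\big\},\tag{11}$$

and define $\Gamma_3$ likewise. The equality is linear programming duality, and is the familiar formula for conditional value at risk [16]. Each $\Gamma_i$ is monotone, subadditive and positively homogeneous, and commutes with adding constants. For $f\ge0$, the minimum is attained at some $\tau\ge0$, and

$$\nu_i(f)\le\Gamma_i(f)\le\min\{\kappa\,\nu_i(f),\ \sqrt\kappa\,\|f\|_{2,\nu_i}\}.$$

Let

$$U=\sup_f|\nu_1(f)-\nu(f)|+\sup_f|\nu_3(f)-\nu(f)|,$$

where $f$ ranges over the functions $(\Phi^Tw-\tau)_+$ with $\|w\|_1\le2\psi$ and $\tau\in\mathbb R$. Restricting to $|\tau|\le2\psi$ does not change the suprema. Symmetrization, the contraction inequality [11] and Hoeffding's maximal inequality then give $\mathbb EU\le c\psi\sqrt{\ln p/n}$. If $D$ is a difference of two members of $\mathcal V$, then (11) and the identity $|D|=D_++(-D)_+$ give

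$$|\Gamma_1(D)-\Gamma_3(D)|\le\kappa U,\qquad \nu(|D|)\le\nu_3(|D|)+2U.\tag{12}$$

Let $V^\circ\in\mathcal V$ attain $\epsilon_V$, and put

$$\mathrm{err}(s)=\max_a|\hat Q_{V^\circ}(s,a)-Q_{V^\circ}(s,a)|,\qquad\zeta=|\hat TV^\circ-V^\circ|,\qquad Z=\Gamma_3(\zeta).$$

Then $\zeta\le2\epsilon_V+\mathrm{err}$. By Assumption 2.1, $\|\mathrm{err}\|_{2,\nu}^2\le\kappa_A\|\hat Q_{V^\circ}-Q_{V^\circ}\|_{2,\mu}^2$. Moreover, $Q_{V^\circ}$ is within $\epsilon_Q+\epsilon_V$ of $\mathcal Q$ in $L_2(\mu)$, and the third group is independent of $\mathrm{err}$. Theorem 5.1 therefore yields

$$\mathbb E\big[\sqrt\kappa\,\|\mathrm{err}\|_{2,\nu}+Z+\kappa U\big]\le c\,\mathcal E.\tag{13}$$

For $V\in\mathcal V$, the least feasible slack is $\xi=(\hat TV-V)_+$. The objective of (5) is then

$$J(V)=\nu_3(V)+\frac{2\kappa}{1-\gamma}\nu_3(\xi).$$

Put $D=V^\circ-V$. Because the weights lie in $\mathcal K$, we have $\hat TV^\circ-\hat TV\le\gamma\Gamma_1(D)$. Together with (12), this gives at every state

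$$D\le\zeta+\xi+\gamma\big(\Gamma_3(D)+\kappa U\big).\tag{14}$$

Applying $\Gamma_3$ to both sides and rearranging,

$$\Gamma_3(D)\le K:=\frac{Z+\kappa\nu_3(\xi)+\kappa U}{1-\gamma}.$$

Substituting into (14) gives $D_+\le\zeta+\xi+\gamma(K+\kappa U)$, since the right side is nonnegative. Hence $\nu_3(D_+)\le K$, and

$$\nu_3(|D|)=\nu_3(V-V^\circ)+2\nu_3(D_+)\le J(V)-\nu_3(V^\circ)+\frac{2(Z+\kappa U)}{1-\gamma}.\tag{15}$$

In particular $J$ is bounded below, so the feasible linear program (5) has a solution.

Finally, choose $\tau\ge0$ attaining the minimum that defines $Z$. The function $V^\circ+\tau/(1-\gamma)$ lies in $\mathcal V$ and needs slack at most $(\zeta-\tau)_+$. Thus

$$J(\hat V)\le\nu_3(V^\circ)+\frac{\tau+2\kappa\nu_3((\zeta-\tau)_+)}{1-\gamma}\le\nu_3(V^\circ)+\frac{2Z}{1-\gamma}.$$

With (15) and (12), we obtain

$$\|\hat V-V^*\|_{1,\nu}\le\epsilon_V+2U+\frac{4Z+2\kappa U}{1-\gamma}.$$

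The theorem follows from (13). ∎

**Theorem 5.3** *For every initial distribution $\rho\le\kappa\nu$, the value $V^{\tilde\pi}$ of the policy $\tilde\pi$ satisfies*

$$\mathbb E\,\rho(V^*-V^{\tilde\pi})\le\frac{c\,\mathcal E}{(1-\gamma)^2}.$$

*Proof.* We keep the notation of the previous proof. By the minimax theorem, the distance minimized in the definition of $\tilde k(x)$ is at most

$$\max_{\|w\|_1\le1}\big(\Gamma_1(\Phi^Tw)-\Gamma_3(\Phi^Tw)\big)\le\frac{\kappa U}{2\psi},$$

where the inequality follows from (12) and homogeneity. Hence $|\tilde Q_{V^\circ}-\hat Q_{V^\circ}|\le\kappa U$ everywhere.

At each constraint state, $\tilde V=\max_a\tilde Q_{\tilde V}$, and so

$$|\tilde V-V^\circ|\le\gamma\Gamma_3(|\tilde V-V^\circ|)+\zeta+\kappa U.$$

Applying $\Gamma_3$ gives $\Gamma_3(|\tilde V-V^\circ|)\le(Z+\kappa U)/(1-\gamma)$. For every $(s,a)$, comparison with $\tilde Q_{V^\circ}$, $\hat Q_{V^\circ}$ and $Q_{V^\circ}$ in turn now gives

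$$|\tilde Q_{\tilde V}(s,a)-Q^*(s,a)|\le\frac{Z+\kappa U}{1-\gamma}+\kappa U+\mathrm{err}(s)+\epsilon_V.$$

The action gap $V^*(s)-Q^*(s,\tilde\pi(s))$ is at most twice the right side.

The policy loss equals $1/(1-\gamma)$ times the average action gap under the normalized discounted occupancy measure of $\tilde\pi$. This probability measure is at most $\kappa\nu$, because $\rho$ and every $P(\cdot|s,a)$ are. The average of $\mathrm{err}$ under it is therefore at most $\sqrt\kappa\,\|\mathrm{err}\|_{2,\nu}$. Now apply (13). ∎

When $\epsilon_V=\epsilon_Q=0$, an expected policy loss of $\varepsilon$ therefore needs a number of samples polynomial in $C$, $\psi$, $1/(1-\gamma)$, $1/\varepsilon$ and $\ln p$. The running time is polynomial in these quantities, $p$ and $|\mathcal A|$. On the MDPs of Proposition 3.1, with $\gamma$ fixed, OS-RALP reaches any fixed accuracy with $O(\ln d)$ samples.

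## 6 Lower Bounds

In this section we show that the rate of Theorem 5.2 is nearly optimal, and examine the roles of its assumptions.

### 6.1 The Rate

The following is the usual hypercube argument for convex aggregation [20], adapted to the $L_1$ error.

**Proposition 6.1** *For every $n$, $p$ and estimator $\hat V$ that uses $3n$ samples, there is an MDP with $C=\psi=1$ and $\epsilon_V=\epsilon_Q=0$ on which*

$$\mathbb E\|\hat V-V^*\|_{1,\nu}\ge\frac1{128}\min\{(p/n)^{1/2},\,n^{-1/4}\}.$$

*Proof.* Use one action, states in $\{\pm1\}^p$ and coordinate features. Origins and next states are independent and uniform. Put $d=\min\{p,\lfloor\sqrt n\rfloor\}$ and $\theta=1/(16\sqrt n)$. For $b\in\{\pm1\}^d$, let the reward be Bernoulli with mean $\frac12+\theta\sum_{j\le d}b_js[j]$. The optimal value function $V_b$ is this mean plus a constant independent of $b$.

Changing one sign of $b$ changes the distribution of the data by at most $3n\cdot17\theta^2<1/4$ in KL divergence, and so by less than $1/2$ in total variation. For uniform $b$, any estimate $\hat b$ therefore has at least $d/4$ wrong signs in expectation.

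Let $V_{\hat b}$ be the member of the family closest to $\hat V$ in $L_1(\nu)$, and let $H$ be the number of wrong signs. Khintchine's inequality, with constant $1/\sqrt2$, gives

$$2\|\hat V-V_b\|_{1,\nu}\ge\|V_{\hat b}-V_b\|_{1,\nu}\ge\theta\sqrt{2H}\ge\sqrt2\,\theta H/\sqrt d.$$

Take expectations and use $d\ge\frac12\min\{p,\sqrt n\}$. ∎

### 6.2 The Assumptions

The assumption on $Q^*$ cannot simply be dropped, even when only $V^*$ is wanted. Take two actions, a very large finite state space, and independent uniform origins and next states. In one MDP, every reward is a fair coin flip. In another, each state has one action, chosen independently at random, that pays 1, while the other pays 0. The data have the same distribution as long as no origin state repeats. In both cases $V^*$ is constant, but the constants differ by $1/(2(1-\gamma))$.

Nor can Assumption 2.1 be weakened to ordinary concentrability, which only bounds the density of each reachable state-action distribution with respect to $\mu$. Foster et al. [6] prove that finding a good policy can then require $\Omega(|\mathcal S|^{1/3})$ samples, even when $Q^*$ is one of two known functions. Those two functions and their maxima over actions can serve as our dictionaries, with $\epsilon_V=\epsilon_Q=0$.

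## 7 Conclusion

We have shown that the smoothing in LS-RALP need not be local. Blind smoothers can require exponentially many samples, and plain regression can admit spurious solutions. Nonnegative weights learned from outcomes avoid both problems, and give a nearly minimax rate in polynomial time without smoothness or Bellman completeness.

The results have limitations. Assumption 2.1 excludes most deterministic systems on continuous state spaces, as well as those in which noise enters only some coordinates. Although the bounds do not involve the dimension of the state space, $\kappa$ can itself grow with it. Unlike BVFT, we need $V^*$ to be representable as well as $Q^*$. Our bounds hold in expectation, and we claim near-optimality only in $n$ and $p$. Proposition 3.1 does not cover smoothers tuned by cross-validation, since these already make some use of outcomes.

Finally, we have not tested OS-RALP experimentally. It solves a matrix optimization problem for each training sample, and a practical version would need a cheaper update. It would also be useful to know whether an efficient smoother can attain the faster rates of sparse regression when only a few features are active.
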